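# The credible set for bank monitoring incentives: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hernández Santibáñez, Possamaï and Zhou [5] on the credible set of their bank monitoring model, that is, the set of pairs of values which a good and a bad bank can obtain from one contract. The upper boundary comes from a single deviation: the bad bank copies the good one, but omits a fixed initial amount of monitoring. The resulting affine bounds are attained by contracts with delayed payments. We also recover the lower boundary and every point in between. The proof uses no backward SDE, no Hamilton–Jacobi–Bellman equation and no induction on the size of the pool.

**Key words:** bank monitoring, moral hazard, adverse selection, credible set.

## 1 Introduction

Since the work of Sannikov [10], continuous-time Principal–Agent problems have usually been studied through the continuation value of the Agent. Cvitanić, Wan and Yang [3] showed that a hidden type calls for a second state variable, the value which the other type would obtain from the same contract. The two variables are confined to a region called the *credible set*, and this region has to be found before the problem of the Principal can be posed. In Brownian models its boundaries are described by differential equations, see [3] and the recent stochastic target approach of Alonso Alvarez, Ekren and Huang [1].

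Hernández Santibáñez, Possamaï and Zhou [5] computed the credible set in closed form for a two-type version of the securitisation model of Pagès [8] and Pagès and Possamaï [9]. Their main theorem, [5, Theorem 4.1], identifies the upper boundary and a contract attaining it. They represent the values of the banks by backward SDEs and derive a recursive system of variational inequalities. They solve it by smooth fit for one loan, and then by an induction with a case analysis of the Hamiltonian. A verification argument and a classification of the best responses to delayed payments complete the proof. We know of no other proof.

Our argument compares strategies directly. Take any strategy of the good bank, and let the bad bank follow it, except that she omits the first $\ell$ units of monitoring before the next default. The likelihood of every history then falls by at most an explicit factor. Moreover, her private benefit before that default is at least what she would get by postponing the whole monitoring schedule by $\ell$. Adding these two estimates bounds the value of the good bank by an affine function of the value of the bad bank, and the right choice of $\ell$ gives the upper boundary. Everything that happens after the next default is contained in one non-negative random variable, which is why no recursion is needed.

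The formulas for the boundaries, the delayed contracts, and the use of lump-sum payments to fill the set are all due to [5]. So are the arguments by exact imitation, which give the lower bounds [5, Lemma 4.1] and the case $\ell=0$ of our inequality [5, proof of Proposition 5.4]. Deviations which combine a false report with a change of effort are familiar in dynamic screening, see Halac, Kartik and Liu [4], Khalil, Lawarrée and Rodivilov [7], or, for Poisson arrivals, Tian, Zhang, Sun and Duenyas [11]. Our contribution is the particular deviation above and the estimate it yields, Proposition 3.2.

We prove [5, Theorem 4.1] together with the full description of the credible set in [5, Propositions 4.2 and 4.4], and we use no result of that paper. Its contagion assumption enters only to check a sign convention, see Remark 3.2. We do not consider the subsequent optimisation problem of the investor.

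Section 2 recalls the model, and Section 3 states the results. The proofs are in the Appendix.

**Notations:** We write $x^+:=x\vee 0$, $\log^+x:=(\log x)^+$ and $e^{-\infty}:=0$. An integral $\int_t^s\cdots\,\mathrm dD$ is taken over $[t,s]$, so it includes a lump-sum payment at time $t$. Relations between random variables hold almost surely.

## 2 The model

### 2.1 Preliminaries

The model is that of [5, Section 2]. Its parameters are a discount rate $r\ge0$ and positive constants $B,\varepsilon,\alpha_1,\dots,\alpha_I$ and $\rho_g>\rho_b$.

A bank holds $I$ loans, which default at times $\tau^1<\dots<\tau^I$. The process $N$ counts the defaults, and $n_s:=I-N_{s^-}$. The pool is liquidated at a time $\tau\in\{\tau^1,\dots,\tau^I\}$. We set $H_s:=\mathbf 1_{\{s\ge\tau\}}$, and $\mathbb G=(\mathcal G_s)_{s\geq 0}$ is the completed filtration generated by $(N,H)$.

A strategy is a predictable process $k$ with $k_s\in\{0,\dots,n_s\}$, the number of loans left unmonitored. It brings a private benefit at rate $Bk_s$, and produces the default intensity
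$$\lambda^k_s:=\alpha_{n_s}(n_s+\varepsilon k_s).$$
The set of strategies is $\mathfrak K$, and $k^{\rm SH}_s:=n_s$ is the strategy of always shirking.

### 2.2 Contracts and utilities

A contract is a pair $(\theta,D)$ of predictable processes. The process $\theta$ takes values in $[0,1]$ and gives the probability that the pool survives a default. It is understood to vanish when only one loan is left. The cumulative payment $D$ is càdlàg and non-decreasing, with $D_{0^-}=0$, and satisfies for some $\beta>0$
$$\mathbb E\bigg[e^{\beta\tau}\Big(\int_0^\tau e^{-rs}\mathrm dD_s\Big)^2\bigg]<\infty.$$
The expectation is under the reference measure $\mathbb P$, which corresponds to $k=0$. Since $\tau$ has an exponential moment, bounded payment rates and constant lump sums are admissible.

A strategy $k$ acts by changing $\mathbb P$ into an equivalent measure $\mathbb P^k$, under which $N$ and $H$ have intensities $\lambda^k$ and $(1-\theta)\lambda^k$ up to time $\tau$. Write $\mathbb E^k_t$ for the conditional expectation given $\mathcal G_t$ under $\mathbb P^k$. The change of measure is given by Girsanov's formula: on $\{t<\tau\}$, for every $\mathcal G_\tau$-measurable $X\ge0$,
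$$\mathbb E_t^k[X]=\mathbb E[Z^kX\,|\,\mathcal G_t],\qquad Z^k:=\exp\Big(-\int_t^\tau(\lambda^k_s-\lambda^0_s)\mathrm ds\Big)\prod_{t<\tau^n\le\tau}\frac{\lambda^k_{\tau^n}}{\lambda^0_{\tau^n}}.\tag{2.1}$$
The utility and the value of the bank of type $i\in\{g,b\}$ are
$$u^i_t(k):=\mathbb E^k_t\bigg[\int_t^\tau e^{-r(s-t)}\big(\rho_i\,\mathrm dD_s+Bk_s\,\mathrm ds\big)\bigg],\qquad U^i_t:=\operatorname*{ess\,sup}_{k\in\mathfrak K}u^i_t(k).$$
They are finite because $Z^k\le(1+\varepsilon)^I$. They depend only on the contract from time $t$ onwards, and we shall specify only that part.

## 3 Credible set

### 3.1 Definition and constants

From now on we fix $t\ge0$ and $j\in\{1,\dots,I\}$, and work on the event $\{t<\tau,\ I-N_t=j\}$. The time of the next default is $\sigma:=\tau^{N_t+1}$.

**Definition 3.1.** *The credible set $\mathcal C_t$ consists of the pairs $(u^b,u^g)$ such that $U^b_t=u^b$ and $U^g_t=u^g$ under some contract.*

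Let $c_0:=0$, and for $1\le n\le I$ let
$$\widehat\lambda^{\rm SH}_n:=\alpha_nn(1+\varepsilon),\qquad b_n:=\frac{B}{\alpha_n\varepsilon},\qquad c_n:=\frac{Bn}{r+\widehat\lambda_n^{\rm SH}}.$$
The definition in [5] also asks that $U^i_s\ge c_{I-N_s}$ for $s\in[t,\tau)$. This holds for every contract, by Proposition 3.1 below applied at time $s$.

We abbreviate
$$a:=r+\alpha_jj,\qquad A:=r+\widehat\lambda^{\rm SH}_j,\qquad \gamma:=\frac{\rho_g}{\rho_b},\qquad L:=\frac{\log\gamma}{a}.$$
Since $Ac_j=Bj=(A-a)b_j$, we have $c_j<b_j$ and
$$ab_j=A(b_j-c_j).\tag{3.1}$$

### 3.2 Private benefits

No information arrives between $t$ and $\sigma$. More precisely, for each $k\in\mathfrak K$ there is a $\mathcal G_t\otimes\mathcal B(\mathbb R_+)$-measurable function $\kappa$, with values in $\{0,\dots,j\}$, such that $k_{t+s}=\kappa(s)$ for $0<s\le\sigma-t$. This is the standard description of predictable processes in the filtration of a point process, see Jacod [6] or Brémaud [2, Appendix A2]. Define
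$$m_k(s):=\int_0^s\Big(1-\frac{\kappa(v)}j\Big)\mathrm dv,\qquad w_k(s):=e^{-rs}\,\mathbb P^k[\sigma>t+s\,|\,\mathcal G_t],\qquad S(k):=\mathbb E^k_t\bigg[\int_t^\sigma e^{-r(s-t)}Bk_s\,\mathrm ds\bigg].$$
These are the cumulative monitoring, the discounted survival probability, and the private benefit before the next default.

**Lemma 3.1.** *For every $k\in\mathfrak K$,*
$$w_k(s)=e^{-As+(A-a)m_k(s)},\qquad S(k)=b_j-ab_j\int_0^\infty w_k(s)\,\mathrm ds.\tag{3.2}$$
*In particular $e^{-As}\le w_k(s)\le e^{-as}$, the bounds being attained by $k^{\rm SH}$ and $0$ respectively, and $S(k^{\rm SH})=c_j$.*

The next lemma bounds the private benefit over the whole life of the contract. It is not needed for the upper boundary. For $\vartheta\in[0,1]$, let
$$C_0(\vartheta):=0,\qquad C_n(\vartheta):=\frac{Bn+\vartheta\,\widehat\lambda_n^{\rm SH}\,C_{n-1}(\vartheta)}{r+\widehat\lambda_n^{\rm SH}},\quad 1\le n\le I.$$
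Then $C_j$ is continuous, $C_j(0)=c_j$, and $C_j(1)$ is the constant called $C(j)$ in [5].

**Lemma 3.2.** *If $\theta\le\vartheta$ on $(t,\tau]$, then for every $k\in\mathfrak K$*
$$\mathbb E^k_t\bigg[\int_t^\tau e^{-r(s-t)}Bk_s\,\mathrm ds\bigg]\le C_j(\vartheta).$$
*Equality holds if $k=k^{\rm SH}$ and $\theta=\vartheta$ whenever at least two loans are left.*

### 3.3 The lower boundary

For $u\ge c_j$, set
$$\mathfrak L_j(u):=\max\big\{u,\ \gamma u-(\gamma-1)C_j(1)\big\}.$$

**Proposition 3.1.** *Every contract satisfies $U^b_t\ge c_j$ and $U^g_t\ge\mathfrak L_j(U^b_t)$. Moreover, $(u,u)\in\mathcal C_t$ for every $u\in[c_j,C_j(1)]$.*

### 3.4 The upper boundary

#### 3.4.1 An imitation inequality

The following estimate replaces the dynamic programming argument of [5].

**Proposition 3.2.** *For every contract and every $\ell\in[0,L]$,*
$$U^g_t\le F_\ell(U^b_t),\qquad\text{where}\quad F_\ell(u):=\gamma e^{-a\ell}\big(c_j+e^{A\ell}(u-c_j)\big).$$

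For $u\ge c_j$, define
$$T(u):=\frac1A\log^+\frac{b_j-c_j}{u-c_j}\in[0,\infty],\qquad \mathfrak U_j(u):=F_{T(u)\wedge L}(u).$$
Let $x_j^\star:=c_j+\gamma^{-A/a}(b_j-c_j)$. The three cases $T(u)>L$, $0<T(u)\le L$ and $T(u)=0$ give
$$\mathfrak U_j(u)=\begin{cases}c_j+\gamma^{A/a}(u-c_j),& c_j\le u<x_j^\star,\\[4pt] \gamma\, b_j\Big(\dfrac{u-c_j}{b_j-c_j}\Big)^{a/A},& x_j^\star\le u<b_j,\\[6pt] \gamma u,& u\ge b_j.\end{cases}\tag{3.3}$$
This function is continuous. By (3.1), it is the function $\widehat{\mathcal U}^\star_j$ of [5].

#### 3.4.2 The main theorem

Given $u\ge c_j$, consider the contract which liquidates the pool at the next default, and pays at a constant rate after the delay $T(u)$:
$$\theta^\star:=0,\qquad \mathrm dD^\star_s:=\frac{a\,(u\vee b_j)}{\rho_b}\,\mathbf 1_{\{s\ge t+T(u)\}}\,\mathrm ds.\tag{3.4}$$

The theorem in [5] is phrased in terms of a promised utility process, so we recall that formulation as well. Let $\overline{\mathcal A}^b(t,u)$ be the set of quadruples $(D,\theta,h^1,h^2)$, made of a contract and two predictable processes, with the following property. Setting
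$$k^\star_s:=n_s\mathbf 1_{\{h^1_s+(1-\theta_s)h^2_s<b_{n_s}\}},$$
the equation
$$\mathrm dY_s=(rY_s-Bk^\star_s)\mathrm ds-\rho_b\mathrm dD_s-h^1_s\big(\mathrm dN_s-\lambda_s^{k^\star}\mathrm ds\big)-h^2_s\big(\mathrm dH_s-(1-\theta_s)\lambda_s^{k^\star}\mathrm ds\big)\tag{3.5}$$
has a solution $Y\ge0$ on $[t,\tau]$, starting from $u$ before any payment at time $t$, such that $Y_{s^-}=h^1_s+h^2_s$ and $h^2_s\ge c_{n_s-1}$, and such that for some $\beta>0$
$$\mathbb E\bigg[\sup_{t\le s\le\tau}e^{(\beta\varepsilon^2-2r)s}Y_s^2+\int_t^\tau e^{(\beta\varepsilon^2-2r)s}\big(|h^1_s|^2+|h^2_s|^2\big)\mathrm ds\bigg]<\infty.$$

The feedback controls of [5] are the shirking level $j\mathbf 1_{\{y<b_j\}}$ and the payment rate $\delta(y):=\rho_b^{-1}ay\,\mathbf 1_{\{y\ge b_j\}}$. Once they are substituted, the state equation of [5, Theorem 4.1] reads
$$y_s=u+\int_t^sA(y_v-c_j)\mathbf 1_{\{y_v<b_j\}}\mathrm dv-\int_{(t,s]}y_{v^-}\mathrm dN_v,\qquad s\in[t,\sigma].\tag{3.6}$$

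**Theorem 3.1.** *Let $u\ge c_j$. The following hold on $\{t<\tau,\ I-N_t=j\}$.*

*(i) Every contract with $U^b_t\le u$ satisfies $U^g_t\le\mathfrak U_j(u)$.*

*(ii) Under the contract (3.4), $U^b_t=u$ and $U^g_t=\mathfrak U_j(u)$. Hence $\mathfrak U_j$ is the upper boundary of $\mathcal C_t$.*

*(iii) Equation (3.6) has a unique solution $y$. We have $\mathrm dD^\star_s=\delta(y_s)\mathrm ds$ on $[t,\sigma)$, and*
$$\Psi^\star:=\big(D^\star,\ \theta^\star,\ y_{\cdot^-}-c_{j-1},\ c_{j-1}\big)\in\overline{\mathcal A}^b(t,u).$$
*Every element of $\overline{\mathcal A}^b(t,u)$ gives the good bank a value of at most $\mathfrak U_j(u)$.*

The two boundaries determine the whole set.

**Proposition 3.3.** *On $\{t<\tau,\ I-N_t=j\}$,*
$$\mathcal C_t=\big\{(u^b,u^g):\ u^b\ge c_j,\ \ \mathfrak L_j(u^b)\le u^g\le\mathfrak U_j(u^b)\big\}.$$

**Remark 3.1.** The treatment of the lower boundary in [5, Appendix C] relies on the claim that an unpaid bank always shirks. We avoid this claim, because it can fail when $\theta$ is not constant. Take $D=0$ and $\theta_s=\mathbf 1_{\{s>t+\eta\}}$. Always shirking yields $c_j+e^{-A\eta}(C_j(1)-c_j)$, while monitoring until $t+\eta$ and shirking afterwards yields $e^{-a\eta}C_j(1)$. For small $\eta$ the latter is larger if $C_j(1)>b_j$. This happens, for instance, when $r=0$, the $\alpha_n$ are equal and $j\varepsilon>1+\varepsilon$. The formula for the lower boundary is unaffected.

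**Remark 3.2.** In place of $Y\ge0$, [5] imposes $h^1,h^2\ge0$. This implies $Y\ge0$: the left limits of $Y$ are then non-negative, and $Y_\tau=0$ because the predictable process $D$ does not jump at $\tau$. The bound in (iii) therefore covers the class used in [5]. The quadruple $\Psi^\star$ meets this sign convention exactly when $u\ge c_{j-1}$. Since $c_j=B/(r/j+\alpha_j(1+\varepsilon))$, this is automatic under the contagion assumption $\alpha_j\le\alpha_{j-1}$ of [5, Assumption 2.1].

## References

[1] G. Alonso Alvarez, I. Ekren and L. Huang. Principal-agent problems with adverse selection: a stochastic target problem formulation. arXiv:2605.01080, 2026.

[2] P. Brémaud. *Point processes and queues: martingale dynamics.* Springer, 1981.

[3] J. Cvitanić, X. Wan and H. Yang. Dynamics of contract design with screening. *Management Science*, 59(5):1229–1244, 2013.

[4] M. Halac, N. Kartik and Q. Liu. Optimal contracts for experimentation. *The Review of Economic Studies*, 83(3):1040–1091, 2016.

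[5] N. Hernández Santibáñez, D. Possamaï and C. Zhou. Bank monitoring incentives under moral hazard and adverse selection. *Journal of Optimization Theory and Applications*, 184:988–1035, 2020. Numbering refers to arXiv:1701.05864, version of January 2019.

[6] J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31:235–253, 1975.

[7] F. Khalil, J. Lawarrée and A. Rodivilov. Rewarding success and failure: moral hazard and adverse selection in strategic experimentation. Working paper, 2026.

[8] H. Pagès. Bank monitoring incentives and optimal ABS. *Journal of Financial Intermediation*, 22(1):30–54, 2013.

[9] H. Pagès and D. Possamaï. A mathematical treatment of bank monitoring incentives. *Finance and Stochastics*, 18(1):39–73, 2014.

[10] Y. Sannikov. A continuous-time version of the principal–agent problem. *The Review of Economic Studies*, 75(3):957–984, 2008.

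[11] F. Tian, F. Zhang, P. Sun and I. Duenyas. Dynamic moral hazard with adverse selection. Working paper.

## A Proofs for the private benefits and the lower boundary

**Proof of Lemma 3.1.** Given $\mathcal G_t$, the hazard rate of $\sigma-t$ under $\mathbb P^k$ is $\alpha_j(j+\varepsilon\kappa)$. Hence $w_k(0)=1$ and, almost everywhere,
$$-\frac{w_k'}{w_k}=a+\frac{B\kappa}{b_j}=A-(A-a)m_k'.$$
The last expression gives the formula for $w_k$. Multiplying the first equality by $w_k$ and integrating over $\mathbb R_+$, we get
$$1=a\int_0^\infty w_k(s)\,\mathrm ds+\frac1{b_j}\int_0^\infty B\kappa(s)w_k(s)\,\mathrm ds.$$
The last integral is $S(k)$, which proves (3.2). The remaining claims follow from $0\le m_k(s)\le s$ and (3.1). ∎

**Proof of Lemma 3.2.** Write $C_n$ for $C_n(\vartheta)$. For $x\in[0,n]$ and $\lambda:=\alpha_n(n+\varepsilon x)$, both $x/(r+\lambda)$ and $\lambda/(r+\lambda)$ are non-decreasing in $x$. Therefore
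$$Bx+\vartheta\lambda C_{n-1}\le(r+\lambda)C_n,\quad\text{with equality at }x=n.\tag{A.1}$$
The bounded process $e^{-r(s-t)}C_{I-N_s}(1-H_s)$ equals $C_j$ at time $t$ and vanishes at time $\tau$. Its differential on $(t,\tau]$ is
$$-e^{-r(s-t)}\big(rC_{n_s}\mathrm ds+(C_{n_s}-C_{n_s-1})\mathrm dN_s+C_{n_s-1}\mathrm dH_s\big).$$
We integrate, take expectations, and replace $N$ and $H$ by their compensators, to obtain
$$C_j=\mathbb E_t^k\bigg[\int_t^\tau e^{-r(s-t)}\big((r+\lambda^k_s)C_{n_s}-\theta_s\lambda^k_sC_{n_s-1}\big)\mathrm ds\bigg].$$
Both claims now follow from (A.1) and $C_0=0$. ∎

**Proof of Proposition 3.1.** We have $U^b_t\ge S(k^{\rm SH})=c_j$. For every $k\in\mathfrak K$, we have $u^g_t(k)\ge u^b_t(k)$, and by Lemma 3.2 with $\vartheta=1$
$$u^g_t(k)=\gamma u^b_t(k)-(\gamma-1)\,\mathbb E^k_t\bigg[\int_t^\tau e^{-r(s-t)}Bk_s\,\mathrm ds\bigg]\ge\gamma u^b_t(k)-(\gamma-1)C_j(1).$$
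Taking suprema gives $U^g_t\ge\mathfrak L_j(U^b_t)$.

By Lemma 3.2 again, the contract with no payments and constant $\theta=\vartheta$ is worth $C_j(\vartheta)$ to both banks. By continuity, these values cover $[c_j,C_j(1)]$. ∎

## B Proofs for the upper boundary

We begin with the main estimate, which uses only (2.1) and Lemma 3.1.

**Proof of Proposition 3.2.** Fix $k\in\mathfrak K$, and remove its first $\ell$ units of monitoring before $\sigma$:
$$k^\ell_s:=\begin{cases}j,&\text{if }t<s\le\sigma\text{ and }m_k(s-t)\le\ell,\\ k_s,&\text{otherwise.}\end{cases}$$
Then $k^\ell\in\mathfrak K$, $k^\ell\ge k$ and $m_{k^\ell}=(m_k-\ell)^+$. For $i\in\{g,b\}$, let
$$X^i:=\rho_i\int_t^\tau e^{-r(s-t)}\mathrm dD_s+\int_\sigma^\tau e^{-r(s-t)}Bk_s\,\mathrm ds,$$
so that $X^b\ge X^g/\gamma\ge0$. Since $k^\ell$ and $k$ agree after $\sigma$,
$$u^g_t(k)=S(k)+\mathbb E^k_t[X^g],\qquad u^b_t(k^\ell)=S(k^\ell)+\mathbb E_t^{k^\ell}[X^b].$$

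• **Step 1: likelihoods.** Replacing $k$ by $k^\ell$ can only increase the factors of the product in (2.1), and
$$\int_t^\tau\big(\lambda^{k^\ell}_s-\lambda^k_s\big)\mathrm ds=(A-a)\big(m_k(\sigma-t)\wedge\ell\big)\le(A-a)\ell.$$
Thus $Z^{k^\ell}\ge e^{-(A-a)\ell}Z^k$. With $q:=e^{a\ell}/\gamma$, it follows that
$$\mathbb E^{k^\ell}_t[X^b]\ge q\,e^{-A\ell}\,\mathbb E^k_t[X^g].\tag{B.1}$$

• **Step 2: private benefit before $\sigma$.** The function $m_k$ is non-negative, $1$-Lipschitz and vanishes at $0$. Hence $m_{k^\ell}=0$ on $[0,\ell]$, and $m_{k^\ell}(s+\ell)\le m_k(s)$ for all $s\geq0$. By (3.2),
$$w_{k^\ell}(s)=e^{-As}\ \text{ for }s\le\ell,\qquad w_{k^\ell}(s+\ell)\le e^{-A\ell}w_k(s)\ \text{ for }s\ge0.$$
Integrating, and using (3.1) and (3.2), we obtain
$$S(k^\ell)\ge b_j-(b_j-c_j)(1-e^{-A\ell})-e^{-A\ell}\big(b_j-S(k)\big)=c_j(1-e^{-A\ell})+e^{-A\ell}S(k).\tag{B.2}$$

• **Step 3: conclusion.** Since $\ell\le L$, we have $q\le1$, and so $S(k)\ge qS(k)$. Adding (B.1) and (B.2) gives
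$$U^b_t\ge u^b_t(k^\ell)\ge c_j(1-e^{-A\ell})+q\,e^{-A\ell}u^g_t(k).$$
This is the inequality $u^g_t(k)\le F_\ell(U^b_t)$, and $k$ was arbitrary. ∎

We can now prove the main theorem.

**Proof of Theorem 3.1.** Write $T:=T(u)$, $\ell:=T\wedge L$ and $\bar u:=u\vee b_j$.

*(i)* As $F_\ell$ is increasing, Proposition 3.2 gives $U^g_t\le F_\ell(u)=\mathfrak U_j(u)$.

*(ii)* Under (3.4) we have $\tau=\sigma$. By Lemma 3.1, for every $k\in\mathfrak K$,
$$u^b_t(k)=b_j-ab_j\int_0^Tw_k(s)\,\mathrm ds+a(\bar u-b_j)\int_T^\infty w_k(s)\,\mathrm ds.$$
If $u\ge b_j$, then $T=0$. The maximum is attained when $w_k(s)=e^{-as}$, and equals $u$. If $u<b_j$, the last term vanishes. The maximum is attained when $w_k(s)=e^{-As}$, and equals $c_j+e^{-AT}(b_j-c_j)=u$. In both cases $U^b_t=u$.

Now let the good bank shirk for a time $T-\ell$ and monitor all loans afterwards. Her utility is
$$c_j\big(1-e^{-A(T-\ell)}\big)+e^{-A(T-\ell)}\,e^{-a\ell}\,\gamma\bar u.$$
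If $T\le L$, this equals $\gamma\bar ue^{-aT}$, which is the second or third line of (3.3). If $T>L$, then $\bar u=b_j$ and $\gamma e^{-a\ell}=1$, so it equals $c_j+e^{AL}(u-c_j)$, which is the first line. Thus $U^g_t\ge\mathfrak U_j(u)$, and (i) gives equality.

*(iii)* Before $\sigma$, equation (3.6) is an ordinary differential equation. A solution starting below $b_j$ follows a linear equation until it reaches $b_j$, at time $t+T$. No solution can leave $[b_j,\infty)$, because the drift is non-negative on $[c_j,\infty)$. On $[b_j,\infty)$ the drift vanishes. The unique solution is therefore
$$y_s=\min\big\{c_j+(u-c_j)e^{A(s-t)},\ \bar u\big\}\,\mathbf 1_{\{s<\sigma\}},$$
and $\delta(y_s)\mathrm ds=\mathrm dD^\star_s$ on $[t,\sigma)$.

For $\Psi^\star$ we have $\mathrm dH=\mathrm dN$, $h^1_s+h^2_s=y_{s^-}$ and $k^\star_s=j\mathbf 1_{\{y_{s^-}<b_j\}}$ on $(t,\sigma]$. Hence (3.5) with $Y=y$ is exactly (3.6). The constraints hold by construction, and the integrability condition holds because $y$, $h^1$ and $h^2$ are bounded. Thus $\Psi^\star\in\overline{\mathcal A}^b(t,u)$.

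Finally, take any element of $\overline{\mathcal A}^b(t,u)$. By (i), it is enough to show that $U^b_t\le u$, and this follows from the usual supermartingale argument of [9, 10]. For $k\in\mathfrak K$, set
$$G_s:=e^{-r(s-t)}Y_s+\int_t^se^{-r(v-t)}\big(\rho_b\,\mathrm dD_v+Bk_v\,\mathrm dv\big),\qquad s\in[t,\tau].$$
Then $G_t=u$, and by (3.5)
$$\begin{aligned}e^{r(s-t)}\mathrm dG_s={}&\alpha_{n_s}\varepsilon\,(k_s-k^\star_s)\big(b_{n_s}-h^1_s-(1-\theta_s)h^2_s\big)\mathrm ds\\&-h^1_s\big(\mathrm dN_s-\lambda^k_s\mathrm ds\big)-h^2_s\big(\mathrm dH_s-(1-\theta_s)\lambda^k_s\mathrm ds\big).\end{aligned}$$
The first term is non-positive by the definition of $k^\star$. So $G$ is a non-negative local supermartingale under $\mathbb P^k$, and hence a supermartingale. Since $Y_\tau\ge0$, we conclude that $u^b_t(k)\le\mathbb E^k_t[G_\tau]\le u$. ∎

It remains to fill the region between the two boundaries.

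**Proof of Proposition 3.3.** Proposition 3.1 and Theorem 3.1(i) show that $\mathcal C_t$ is contained in the stated region. Conversely, take $(u^b,u^g)$ in that region and let $d:=\gamma u^b-u^g$.

An additional lump sum $p\ge0$ at time $t$ translates the pair of values by $p(\rho_b,\rho_g)$. It is therefore enough to find $(x,z)\in\mathcal C_t$ with $x\le u^b$ and $\gamma x-z=d$, and then to take $p=(u^b-x)/\rho_b$.

If $d\ge(\gamma-1)c_j$, take $x=z=d/(\gamma-1)\geq c_j$. The inequality $u^g\ge\mathfrak L_j(u^b)$ says exactly that $x\le u^b$ and $x\le C_j(1)$. Hence $(x,x)\in\mathcal C_t$ by Proposition 3.1.

If $d<(\gamma-1)c_j$, consider the continuous function $x\mapsto\gamma x-\mathfrak U_j(x)$. It equals $(\gamma-1)c_j>d$ at $c_j$, and is at most $d$ at $u^b$. It therefore takes the value $d$ at some $x\in[c_j,u^b]$, and $(x,\mathfrak U_j(x))\in\mathcal C_t$ by Theorem 3.1(ii). ∎
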